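\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\Gdep}{\mathcal{G}_{\mathrm{dep}}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Robust Quickest Change Detection with a Least Favorable Law:\\
A Short Supermartingale Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the robust optimality theorems of Hou, Oleyaeimotlagh, Mishra, Bidkhori, and Banerjee for change detection in non-stationary processes. The pre-change density is known, and the post-change densities lie in families that are stochastically bounded by a least favorable law. The theorems say that a Shiryaev or CUSUM rule which is designed for that law, and is exactly or asymptotically optimal under it, is robust optimal in the same sense. The proof rests on one observation: the delay forecast computed from the least favorable law is a supermartingale under every post-change law in the family. No multivariate stochastic ordering lemma is used, and the likelihood ratios need not be continuous. The same proof covers dependent post-change data whose conditional densities stay in the given families.
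\end{abstract}

\section{Introduction}

In quickest change detection (QCD), observations $X_1,X_2,\dots$ arrive one at a time, and their law changes at an unknown time $\nu$. An alarm should be raised soon after $\nu$ and seldom before it. For a change from one known i.i.d.\ law to another, the best rules are classical. The rule of \citet{shiryaev} is optimal when $\nu$ has a geometric prior. The cumulative sum (CUSUM) rule of \citet{page} is optimal for the minimax criterion of \citet{lorden}, as shown by \citet{moustakides}.

\citet{hou} study independent observations with
\begin{equation}\label{eq:model}
X_n\sim
\begin{cases}
f, & n<\nu,\\
g_n, & n\ge \nu,
\end{cases}
\end{equation}
where $f$ is known and each $g_n$ is an unknown member of a known family $\mathcal P_n$. They assume that the families have a least favorable law (LFL) $\bar G=\{\bar g_n\}$; see Definition~\ref{def:LFL}. Their main result has a Bayesian form and a minimax form (their Theorems 2.3 and 3.1). It states that if the Shiryaev or CUSUM rule designed for $\bar G$ is optimal under $\bar G$, exactly or asymptotically, then it is optimal in the same sense for the worst-case delay over the families.

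The purpose of this paper is to prove this result more simply. At each time, we forecast the final delay as if all remaining observations will follow $\bar G$. A larger likelihood ratio at the next step can only lower the forecast. After the change, the forecast therefore drifts downward on average, and so its value at the change point bounds the true mean delay.

Section~\ref{sec:Bayes} makes this precise and proves the Bayesian theorem. Section~\ref{sec:minimax} reads off the minimax theorem. Section~\ref{sec:dep} extends both to dependent data, and Section~\ref{sec:examples} gives examples.

\subsection{Contributions and Relation to Existing Literature}

The simplest earlier proof of the result that we know is the original one, which adapts the i.i.d.\ argument of \citet{uvm}. It reduces the mean delay to tail probabilities at every finite horizon. It represents each tail event through a continuous monotone function of all the log-likelihood ratios up to that horizon. It then applies, conditionally on the past, a separately proved stochastic ordering lemma for functions of independent random variables \citep[Lemma~III.1]{uvm}. These steps are carried out once for each rule. The later treatment in \citet{hou-multi} relies on the same lemma. For exact robust results with time-varying densities and a stationary LFL, see \citet{molloy19}.

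Our proof dispenses with the tail events, their representation, and the ordering lemma. The two displays \eqref{eq:drift} and \eqref{eq:iterate} take their place and serve both rules. The only comparison of distributions is for a single observation, where it is the hypothesis of the theorem. The only tools are Tonelli's theorem, the tower property, and monotone convergence. As a consequence, two assumptions of \citet{hou} can be removed: continuity of the likelihood ratios, and independence of the true post-change observations.

The general device is not new. Making the value function of one model a supermartingale under another is known as the martingale comparison method; see \citet{elkaroui} and \citet{kopfer}. Its closest use that we know in QCD is in \citet[Theorem~3.3]{ekstrom}. For Brownian motion with a random post-change drift, they apply It\^o's formula to Shiryaev's value function to bound the Bayes risk of a rule that thresholds the true posterior. They treat the rule designed for the smallest drift by a pathwise coupling. The ordering lemma above can also be proved by coupling \citep[Section~1.A]{shaked}. That route constructs ordered copies of two entire sequences on a common space, which we do not need to do. Our contribution is to apply the supermartingale device to the delay of the LFL rule itself. The final passage from a delay bound to robust optimality is the usual saddle-point argument, as in \citet{huber}, \citet{uvm}, and \citet{hou}.

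For dependent data, \citet{molloy16} obtain asymptotic robust results under parametric uncertainty. Uncertainty classes defined through conditional laws, like the one in Section~\ref{sec:dep}, are used for sequential testing by \citet{saha}.

\section{Robust Optimality for the Bayesian Criterion}\label{sec:Bayes}

Densities are taken with respect to a $\sigma$-finite measure, written $dx$. As in \citet{hou}, they are mutually absolutely continuous. Let $\mathcal G$ be the set of sequences $G=\{g_n\}$ with $g_n\in\mathcal P_n$ for all $n$. We write $\Prob_k^G$ and $\Expect_k^G$ for probability and expectation in \eqref{eq:model} when $\nu=k$, and $\Prob_\infty$ and $\Expect_\infty$ when there is no change. Let $\F_n=\sigma(X_1,\dots,X_n)$, with $\F_0$ trivial. Then
\begin{equation}\label{eq:past}
\Prob_k^G=\Prob_\infty\quad\text{on }\F_{k-1},\qquad\text{for every }G.
\end{equation}

Give $\nu$ an arbitrary prior $\pi_k=\Prob(\nu=k)$, $k\ge1$. The average delay of a stopping time $\tau$ and the false alarm constraint set are
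\[
\ADD^G(\tau)=\sum_{k\ge1}\pi_k\,\Expect_k^G[(\tau-k)^+],
\qquad
\mathrm C_\alpha=\Big\{\tau:\ \sum_{k\ge1}\pi_k\,\Prob_\infty(\tau<k)\le\alpha\Big\}.
\]
By \eqref{eq:past}, the second sum is the probability of a false alarm under every $G$. The robust problem is
\begin{equation}\label{eq:robustBayes}
\inf_{\tau\in\mathrm C_\alpha}\ \sup_{G\in\mathcal G}\ \ADD^G(\tau).
\end{equation}
In any of our problems, a feasible rule is \emph{exactly optimal} if it attains the infimum. Feasible rules indexed by $\alpha$ are \emph{asymptotically optimal} if their cost is at most $1+o(1)$ times the infimum as $\alpha\to0$.

\begin{definition}[Least favorable law; \citealp{hou}]\label{def:LFL}
Let $\bar G=\{\bar g_n\}\in\mathcal G$, and fix real-valued versions of $\ell_n=\log(\bar g_n/f)$. The families $\{\mathcal P_n\}$ are \emph{stochastically bounded} by $\bar G$, and $\bar G$ is their \emph{LFL}, if
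\begin{equation}\label{eq:LFL}
\int_{\{\ell_n\ge t\}}g\,dx\ \ge\ \int_{\{\ell_n\ge t\}}\bar g_n\,dx
\qquad\text{for all }n\ge1,\ g\in\mathcal P_n,\ t\in\mathbb R.
\end{equation}
\end{definition}

We use \eqref{eq:LFL} in its familiar integrated form: for $g\in\mathcal P_n$,
\begin{equation}\label{eq:scalar}
\int\psi(\ell_n)\,g\,dx\ \le\ \int\psi(\ell_n)\,\bar g_n\,dx
\qquad\text{for every nonincreasing }\psi:\mathbb R\to[0,\infty].
\end{equation}
Indeed, \eqref{eq:LFL} is this inequality for the indicator of $(-\infty,t)$. Taking limits gives it for the indicator of $(-\infty,t]$, and the formula $\psi=\int_0^\infty\mathbf 1\{\psi>s\}\,ds$ gives the general case.

Put $Z_n=\ell_n(X_n)$. By a \emph{monotone rule} we mean a stopping time
\[
\tau=\inf\{n\ge1:\ S_n(Z_1,\dots,Z_n)\ge a_n\},\qquad \inf\emptyset=\infty,
\]
where the $a_n$ are constants and each $S_n$ is a Borel function that is nondecreasing in every argument. Raising any $Z_i$ cannot postpone the alarm of such a rule. The generalized Shiryaev rule
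\begin{equation}\label{eq:shiryaev}
\bar\tau_s=\inf\{n\ge1:\bar R_n\ge A_{n,\alpha}\},\qquad
\bar R_n=\frac1{\Prob(\nu>n)}\sum_{j=1}^n\pi_j\,e^{Z_j+\dots+Z_n},
\end{equation}
is monotone for any thresholds $A_{n,\alpha}$. (Set $\bar R_n=\infty$ if $\Prob(\nu>n)=0$.)

The next lemma is the heart of the proof. All expectations in it are of $[0,\infty]$-valued variables, so no integrability is required.

\begin{lemma}\label{lem:key}
Let $\bar G$ be an LFL and $\tau$ a monotone rule. Let $\varphi:\mathbb N\to[0,\infty)$ be nondecreasing, with $\varphi(\infty)=\lim_n\varphi(n)$. Then, for all $G\in\mathcal G$ and $k\ge1$,
\[
\Expect_k^G[\varphi(\tau)\mid\F_{k-1}]\ \le\ \Expect_k^{\bar G}[\varphi(\tau)\mid\F_{k-1}]
\qquad\Prob_\infty\text{-a.s.}
\]
\end{lemma}

\begin{proof}
Write $\varphi(\tau)=D(Z_1,Z_2,\dots)$, where $D$ is nonincreasing in each argument. For $n\ge0$, define the forecast
\[
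m_n(z_1,\dots,z_n)=\Expect_1^{\bar G}\big[D(z_1,\dots,z_n,Z_{n+1},Z_{n+2},\dots)\big],
\qquad M_n=m_n(Z_1,\dots,Z_n).
\]
Since $m_n$ is nonincreasing in $z_n$, inequality \eqref{eq:scalar} gives, for $n\ge k$,
\begin{equation}\label{eq:drift}
\begin{split}
\Expect_k^G[M_n\mid\F_{n-1}]
&=\int m_n(Z_1,\dots,Z_{n-1},\ell_n(x))\,g_n(x)\,dx\\
&\le\int m_n(Z_1,\dots,Z_{n-1},\ell_n(x))\,\bar g_n(x)\,dx\ =\ M_{n-1}.
\end{split}
\end{equation}
Also $M_n\ge\varphi(\tau\wedge n)$, because $\tau\wedge n$ is at most $\tau$ and is determined by $Z_1,\dots,Z_n$. Iterating \eqref{eq:drift}, we obtain
\begin{equation}\label{eq:iterate}
\Expect_k^G[\varphi(\tau\wedge n)\mid\F_{k-1}]
\ \le\ \Expect_k^G[M_n\mid\F_{k-1}]
\ \le\ M_{k-1}
\ =\ \Expect_k^{\bar G}[\varphi(\tau)\mid\F_{k-1}].
\end{equation}
The last equality in each display is Tonelli's theorem, the observations being independent under $\bar G$. By \eqref{eq:past}, the relations in \eqref{eq:iterate} hold $\Prob_\infty$-a.s. Let $n\to\infty$ and apply monotone convergence.
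\end{proof}

The following theorem contains Theorem 2.3 of \citet{hou}. Their statement assumes in addition that the likelihood ratios are continuous and that the false alarm constraint is met with equality.

\begin{theorem}\label{thm:Bayes}
Assume that
\begin{enumerate}
\item[(a)] the families $\{\mathcal P_n\}$ have an LFL $\bar G$;
\item[(b)] the rule $\bar\tau_s$ in \eqref{eq:shiryaev} belongs to $\mathrm C_\alpha$.
\end{enumerate}
If $\bar\tau_s$ is exactly (respectively, asymptotically) optimal for $\inf_{\tau\in\mathrm C_\alpha}\ADD^{\bar G}(\tau)$, then it is exactly (respectively, asymptotically) optimal for the robust problem \eqref{eq:robustBayes}.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:key} with $\varphi(t)=(t-k)^+$, take expectations using \eqref{eq:past}, and average over the prior. This gives $\ADD^G(\bar\tau_s)\le\ADD^{\bar G}(\bar\tau_s)$ for every $G\in\mathcal G$. Since $\bar G\in\mathcal G$ and $\bar\tau_s\in\mathrm C_\alpha$,
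\begin{equation}\label{eq:sandwich}
\inf_{\tau\in\mathrm C_\alpha}\ADD^{\bar G}(\tau)
\ \le\ \inf_{\tau\in\mathrm C_\alpha}\sup_{G\in\mathcal G}\ADD^G(\tau)
\ \le\ \sup_{G\in\mathcal G}\ADD^G(\bar\tau_s)
\ =\ \ADD^{\bar G}(\bar\tau_s).
\end{equation}
By hypothesis, the two outer terms are equal (respectively, within a factor $1+o(1)$). Hence so are the two inner terms.
\end{proof}

\section{Robust Optimality for the Minimax Criterion}\label{sec:minimax}

Now let $\nu$ be an unknown constant. Lorden's delay and constraint set are
\[
\WADD^G(\tau)=\sup_{k\ge1}\ \esssup\ \Expect_k^G[(\tau-k+1)^+\mid\F_{k-1}],
\qquad
\mathrm D_\alpha=\{\tau:\Expect_\infty[\tau]\ge1/\alpha\}.
\]
By \eqref{eq:past}, the essential supremum may be taken under $\Prob_\infty$ for every $G$. The robust problem is
\begin{equation}\label{eq:robustLorden}
\inf_{\tau\in\mathrm D_\alpha}\ \sup_{G\in\mathcal G}\ \WADD^G(\tau).
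\end{equation}
The generalized CUSUM rule
\begin{equation}\label{eq:cusum}
\bar\tau_c=\inf\{n\ge1:\bar W_n\ge B_{n,\alpha}\},\qquad
\bar W_n=\max_{1\le j\le n}(Z_j+\dots+Z_n),
\end{equation}
is monotone for any thresholds $B_{n,\alpha}$. The next theorem contains Theorem 3.1 of \citet{hou}, again without the continuity and equality assumptions.

\begin{theorem}\label{thm:Lorden}
Assume that
\begin{enumerate}
\item[(a)] the families $\{\mathcal P_n\}$ have an LFL $\bar G$;
\item[(b)] the rule $\bar\tau_c$ in \eqref{eq:cusum} belongs to $\mathrm D_\alpha$.
\end{enumerate}
If $\bar\tau_c$ is exactly (respectively, asymptotically) optimal for $\inf_{\tau\in\mathrm D_\alpha}\WADD^{\bar G}(\tau)$, then it is exactly (respectively, asymptotically) optimal for the robust problem \eqref{eq:robustLorden}.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:key} with $\varphi(t)=(t-k+1)^+$. Taking the essential supremum and then the supremum over $k$ gives $\WADD^G(\bar\tau_c)\le\WADD^{\bar G}(\bar\tau_c)$. So \eqref{eq:sandwich} holds with $\WADD$, $\mathrm D_\alpha$, $\bar\tau_c$ in place of $\ADD$, $\mathrm C_\alpha$, $\bar\tau_s$, and the conclusion follows as before.
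\end{proof}

This completes the proof of both theorems of \citet{hou}. The remaining sections are by-products.

\section{Robust Optimality in Dependent Processes}\label{sec:dep}

Let $\Gdep$ be the set of all collections
\[
G=\{g_{n,k}(x\mid x_1,\dots,x_{n-1}):\ 1\le k\le n\}
\]
of jointly measurable functions such that $g_{n,k}(\cdot\mid x_1,\dots,x_{n-1})\in\mathcal P_n$ for every history. Under $\Prob_k^G$, the variables $X_1,\dots,X_{k-1}$ are i.i.d.\ with density $f$. For $n\ge k$, the conditional density of $X_n$ given $\F_{n-1}$ is $g_{n,k}(\cdot\mid X_1,\dots,X_{n-1})$. Thus each post-change density may be chosen by an adversary who knows the change point and has seen all earlier data. The class $\mathcal G$ is the special case $g_{n,k}=g_n$.

\begin{theorem}\label{thm:dep}
Lemma~\ref{lem:key} and Theorems~\ref{thm:Bayes} and~\ref{thm:Lorden} remain true, under the same hypotheses, when $\mathcal G$ is replaced by $\Gdep$ in their conclusions.
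\end{theorem}

\begin{proof}
Property \eqref{eq:past} still holds, and $\bar G\in\Gdep$. The law $G$ enters the proofs in only one other place, the first line of \eqref{eq:drift}. That line holds with $g_{n,k}(x\mid X_1,\dots,X_{n-1})$ in place of $g_n(x)$. This density lies in $\mathcal P_n$, so \eqref{eq:scalar} applies to it.
\end{proof}

When the LFL is a single density $\bar g$ defining a law different from that of $f$, the optimality hypothesis is supplied by two classical results for an i.i.d.\ change from $f$ to $\bar g$. Under a geometric prior, the Shiryaev rule with a constant positive threshold and false alarm probability $\alpha$ minimizes the average delay over $\mathrm C_\alpha$ \citep{shiryaev}. The CUSUM rule with a constant positive threshold and mean time to false alarm $1/\alpha$ minimizes Lorden's delay over $\mathrm D_\alpha$ \citep{moustakides}. See also \citet[Chapters 5 and 6]{poor}. Together with Theorem~\ref{thm:dep}, these give the following.

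\begin{corollary}\label{cor:exact}
Suppose that $\{\mathcal P_n\}$ has an LFL with $\bar g_n=\bar g\ne f$ for all $n$.
\begin{enumerate}
\item If the prior is geometric, and $\bar\tau_s$ has a constant positive threshold and false alarm probability $\alpha$, then $\bar\tau_s$ minimizes $\sup_{G\in\Gdep}\ADD^G(\tau)$ over $\mathrm C_\alpha$.
\item If $\bar\tau_c$ has a constant positive threshold and $\Expect_\infty[\bar\tau_c]=1/\alpha$, then $\bar\tau_c$ minimizes $\sup_{G\in\Gdep}\WADD^G(\tau)$ over $\mathrm D_\alpha$.
\end{enumerate}
\end{corollary}

\section{Examples of Least Favorable Laws}\label{sec:examples}

We revisit the Gaussian and Poisson families of \citet{hou} to show what $\Gdep$ adds.

\begin{example}[Gaussian signal with feedback]
Let $f=\mathcal N(0,1)$ and $\mathcal P_n=\{\mathcal N(\mu,1):\mu\ge\bar\mu_n\}$, where $\bar\mu_n>0$. For $\bar g_n=\mathcal N(\bar\mu_n,1)$, the function $\ell_n(x)=\bar\mu_nx-\bar\mu_n^2/2$ is increasing. Every member of $\mathcal P_n$ is a shift of $\bar g_n$ to the right, so \eqref{eq:LFL} holds. Theorem~\ref{thm:dep} covers an approaching object that maneuvers in response to past measurements, provided its signal level at time $n$ stays at least $\bar\mu_n$.
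\end{example}

\begin{example}[Self-exciting Poisson counts]
Let $f=\mathrm{Pois}(\lambda_0)$ and $\mathcal P_n=\{\mathrm{Pois}(\lambda):\lambda\ge\bar\lambda\}$, where $\bar\lambda>\lambda_0>0$. For $\bar g=\mathrm{Pois}(\bar\lambda)$, the function $\ell_n(x)=x\log(\bar\lambda/\lambda_0)-\bar\lambda+\lambda_0$ is increasing. A $\mathrm{Pois}(\lambda)$ variable is distributed as a $\mathrm{Pois}(\bar\lambda)$ variable plus an independent $\mathrm{Pois}(\lambda-\bar\lambda)$ variable, so \eqref{eq:LFL} holds. The class $\Gdep$ contains every epidemic model in which the count on day $n\ge\nu$ is conditionally Poisson with mean
\[
\bar\lambda+\sum_{j=\nu}^{n-1}w_{n-j}X_j,\qquad w_1,w_2,\ldots\ge0.
\]
Corollary~\ref{cor:exact} shows that the ordinary Poisson CUSUM rule with a positive threshold is exactly robust optimal over $\Gdep$ at its own false alarm rate.
\end{example}

\section{Conclusion}

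Stochastic boundedness is a condition on one observation at a time, and it can be used one observation at a time. It makes the LFL forecast of the delay of any monotone rule a supermartingale after the change. This transfers exact or asymptotic optimality under the LFL to the robust Bayesian and minimax problems, also when the post-change data are dependent with conditional densities in the given families. Optimality under the LFL remains a hypothesis, as it is in the original theorems.

\end{document}
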